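# How Next-Token Prediction and Reinforcement Learning Learn Parity: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Tsilivis, Malach, Ullrich and Kempe says that a linear autoregressive model learns the parity of $d$ bits when next-token prediction on a mixture of short and long demonstrations is followed by logarithmically many rounds of reinforcement learning. We give a short proof. Up to a small error, each round adds a constant to two logits, and pre-training is itself such a round. One induction step therefore covers all of training. For every $d\ge4$ we obtain the theorem with its original algorithm and iteration counts, and with a sharper conclusion. The theorem was stated for $d\ge2$. We show that it is false for $d=2$, and for $d=3$ we prove it only with constants that depend on the mixture weight.

## 1 Introduction

Language models that reason are usually trained in two stages. They first learn to predict the next token, and are then fine-tuned on those of their own responses that earn a reward. Tsilivis et al. (2026) explain the benefit of the second stage with a model problem. The data encode the parity of $d$ bits, and only a small fraction of the demonstrations show the intermediate products. The pre-trained model is right when it answers at length and guesses when it answers briefly. Keeping only correct responses therefore doubles the odds of a long one.

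In this paper, we give a simpler proof of their main result (Theorem 2 there, stated formally as Theorem 5). The original proof, which is the only one we know, has three parts. It first locates the regularized optimum for three kinds of output position, with a proposition and a corollary for each. It then assembles a pre-training theorem. Finally, it analyzes a perturbed nonlinear recursion whose error bound doubles in every round. Three observations shorten this:

1. In terms of logits, a round is a translation, so the errors of successive rounds simply add.
2. The pre-training data are exactly the rewarded responses of an idealized model, so pre-training needs no separate analysis.
3. No optimum has to be solved for. At each position we guess the new weights and check that the gradient there is small.

The argument also closes a gap. The original proof identifies the law of the rewarded responses with a reweighted mixture whose inputs are uniform. This requires the model's probabilities of correct long and short responses to be independent of the input, which is only approximately true. We work with the actual law.

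Section 2 describes the setting and Section 3 states the result. The complete proof is in Appendices A.1–A.4. Its only external ingredient is the standard convergence rate of stochastic gradient descent (SGD).

## 2 Setup: Learning Parity from Long and Short Sequences

We use the setting of Tsilivis et al. (2026), writing $p$ for their $p_{\mathrm{cot}}$.

**Notation.** Let $\sigma(t)=1/(1+e^{-t})$. Unless indicated otherwise, $\mathbb E$ averages over uniform $\mathbf x\in\{\pm1\}^d$. We write $\|f\|=(\mathbb Ef^2)^{1/2}$ for functions of $\mathbf x$, and use the Euclidean norm for vectors. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants. A tilde also hides logarithmic factors.

**Data.** An input $\mathbf x$ has two correct responses,

$$y^{\rm long}=\Big(x_1,\,x_1x_2,\,\dots,\,\prod_{i=1}^dx_i,\,\texttt{EOS}\Big),\qquad y^{\rm short}=\Big(\prod_{i=1}^dx_i,\,\texttt{EOS}\Big).$$

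Under $\mathcal D(p)$, the input is uniform. Independently, the response is long with probability $p$ and short otherwise.

**Model.** A linear autoregressive model (Malach, 2024) consists of $d+1$ binary predictors, which we call *heads*. Each has weights $\mathbf w$ and a feature vector $\phi$ of at most $3d$ signs. It chooses its first option with probability $\sigma(\langle\mathbf w,\phi\rangle)$.

| Head | Features | Options |
|---|---|---|
| $1$ | $\mathbf x$ | $y_1=+1$ or $-1$ |
| $2a$ | $(1,\mathbf x,y_1,y_1\mathbf x)$ | continue or stop |
| $l=2,\dots,d$ | $(\mathbf x,y_1,\dots,y_{l-1},y_{l-1}\mathbf x)$ | $y_l=+1$ or $-1$ |

The token $\texttt{EOS}$ is emitted on stopping, or after $y_d$. This defines a law $\pi_h(\cdot\mid\mathbf x)$ for each model $h$. Greedy decoding takes the likelier option at every step.

**Pre-training.** We draw $T$ independent sequences from $\mathcal D(p)$. Head $j$ runs SGD on its logistic loss plus $\frac{\lambda_j}2\|\mathbf w\|^2$. It starts at zero, uses step sizes $1/(\lambda_jt)$, and returns the average of its first $T_j$ iterates. Heads $2,\dots,d$ see only the long sequences. The resulting model is $h^{(0)}$.

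**Post-training.** Round $n\ge1$ of STaR (Zelikman et al., 2022) repeats this procedure from zero weights and returns $h^{(n)}$. Its data are pairs with uniform $\mathbf x$ and $y\sim\pi_{h^{(n-1)}}(\cdot\mid\mathbf x)$, conditioned on $y\in\{y^{\rm long},y^{\rm short}\}$. We call this the *accepted law* of $h^{(n-1)}$.

## 3 Theory

For $n\ge-1$, define $p_n$, and then $n^\star$, by

$$\frac{p_n}{1-p_n}=2^n\frac p{1-p},\qquad n^\star=\Big\lceil\log_2\frac{1-p}p\Big\rceil .$$

Thus $p_0=p$, $p_{n+1}=2p_n/(1+p_n)$, and $1/2\le p_{n^\star}<2/3$.

**Theorem 1 (Post-training, Informal).** *Let $d\ge4$ and $0<\varepsilon\le p<1/3$. With $\mathrm{poly}(d,1/\varepsilon,1/p)$ SGD iterations per stage, the following hold with high probability, simultaneously for all $\mathbf x$.*

1. ***Growth of length:*** *$|\pi_{h^{(n)}}(y^{\rm long}\mid\mathbf x)-p_n|\le\varepsilon p_n$ for $0\le n\le n^\star$.*
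2. ***Generalization:*** *greedy decoding from $h^{(n^\star)}$ returns $y^{\rm long}$.*

The formal version is Theorem 2 in Appendix A.4. The proof tracks the logit $a(\mathbf x)$ of starting with $x_1$ and the logit $b(\mathbf x)$ of then continuing. The reward keeps a short response according to a parity that is orthogonal to all products of two such logits. To first order, the gradient cannot tell this parity from a fair coin. Discarding short responses by a fair coin would change the logits in round $n$ to approximately

$$a+\ln(1+p_n)\qquad\text{and}\qquad b+\ln2 .$$

These are the guesses that we verify.

**Remark 1.** The original theorem asserts $|\pi_{h^{(n)}}(y^{\rm long}\mid\mathbf x)-q_n|\lesssim\varepsilon$ for some $q_n$ with $|q_n-p_n|\lesssim2^n\varepsilon$. Theorem 1 gives this with $q_n=p_n$. The original hypothesis $\varepsilon\le c_0p/(1-p)$ implies ours when $c_0\le2/3$.

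**Remark 2.** The original statement also includes $d=2$ and $d=3$. It is false for $d=2$. For $d=3$ we obtain both conclusions, but our iteration counts acquire a factor $\exp(O(\log^2(1/p)))$. This factor is a constant in the regime $p\ge d^{-\kappa}$, with $\kappa$ fixed, that motivates the theorem. See Appendix A.5.

## 4 Discussion

Comparing each model with a translate of its predecessor lets one calculation handle pre-training, post-training and the shift in the input distribution. Whether the dependence on $1/p$ can be made polynomial for $d=3$ is left open.

**Learning parity from mixtures.** The setting and the doubling of odds are due to Tsilivis et al. (2026). We also take from them the head-by-head analysis, the values of the ideal logits, the one-coordinate solution for positions $2$ to $d$, and the use of Fourier orthogonality to explain why the model ignores the parity. We do not invoke any of their results.

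**Logistic regression.** The SGD rate is from Rakhlin, Shamir and Sridharan (2012), and the bound on the stochastic gradients is as in Shalev-Shwartz and Ben-David (2014). Our passage from a small gradient to a nearby minimizer is an elementary form of the self-concordance argument of Bach (2010).

**Training on self-generated data.** Tracking parameter errors from one generation to the next is a familiar approach to iterative retraining (Bertrand et al., 2024). Ferbach et al. (2024) study retraining on curated samples, and Sheen and Zhou (2026) study error propagation under verification in linear regression.

## A Proofs

### A.1 Preliminaries

Fix $d\ge4$, $0<\varepsilon\le p<1/3$ and $\delta\in(0,1)$. For a large absolute constant $K$, put $L=K\ln(d/\varepsilon)$ and $\eta=\varepsilon/(dL^8)$. Every stage uses

$$\lambda_1=\eta,\qquad\lambda_j=\eta^2\ \ (j\ne1),\qquad T_j=\Big\lceil\frac{d^3L^2}{\delta\lambda_j^2\eta^2}\Big\rceil,\qquad T=\Big\lceil\frac{2T_2}p\Big\rceil. \tag{1}$$

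Implied constants never depend on $K$, so a factor $L$ absorbs any of them. Note that $n^\star+1\le L$ and $\ln(1/\eta)\lesssim L$. Since $\sigma(-\tau)\le e^{-\tau}$,

$$\sigma(-\tau)\asymp\eta^2\tau\quad\Longrightarrow\quad0<\tau\lesssim L\ \text{ and }\ \sigma(-\tau)\lesssim L\eta^2. \tag{2}$$

The first lemma applies to every head and every data distribution.

**Lemma 1.** *Let $F(\mathbf w)=\mathbb E_{\phi,z}\ln(1+e^{-z\langle\mathbf w,\phi\rangle})+\frac\lambda2\|\mathbf w\|^2$, where $z$ is a sign and $\phi$ is a vector of at most $3d$ signs. Let $\mathbf w^\star$ minimize $F$.*

*(a) The average of the first $m$ SGD iterates has all its logits within $\eta$ of those of $\mathbf w^\star$, except with probability $O(d^2/(\lambda^2\eta^2m))$.*

*(b) For any guess $\mathbf u$, the error $\mathbf v=\mathbf w^\star-\mathbf u$ satisfies*

$$\lambda\|\mathbf v\|^2+\mathbb E_\phi\left[\sigma'(\langle\mathbf u,\phi\rangle)\frac{\langle\mathbf v,\phi\rangle^2}{1+|\langle\mathbf v,\phi\rangle|}\right]\le|\langle\nabla F(\mathbf u),\mathbf v\rangle| .$$

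*Proof.* (a) Lemma 1 of Rakhlin et al. (2012) concerns SGD with steps $1/(\lambda t)$ on a $\lambda$-strongly convex function. It gives $\mathbb E\|\mathbf w_t-\mathbf w^\star\|^2\le4\rho^2/(\lambda^2t)$ whenever the unbiased gradient estimates have second moment at most $\rho^2$, the expectation being over the samples. Here $-\lambda\mathbf w_{t+1}$ is the average of the first $t$ unregularized gradients, so we may take $\rho=2\sqrt{3d}$. By Minkowski's inequality, the averaged iterate has mean squared error $O(d/(\lambda^2m))$. Cauchy–Schwarz and Markov's inequality give the claim.

(b) Since $|(\ln\sigma')'|\le1$,

$$t\,(\sigma(s+t)-\sigma(s))\ge\sigma'(s)\,|t|\,(1-e^{-|t|})\ge\sigma'(s)\frac{t^2}{1+|t|}.$$

Apply this in $\langle\nabla F(\mathbf w^\star)-\nabla F(\mathbf u),\mathbf v\rangle$ and use $\nabla F(\mathbf w^\star)=0$. ∎

Next, let

$$\chi=x_2x_3\cdots x_d,\qquad V=\mathrm{span}\{1,\ x_1,\ x_i,\ x_1x_i:\ 2\le i\le d\}.$$

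These $2d$ monomials are orthonormal. A product of two of them involves at most two of $x_2,\dots,x_d$, whereas $\chi$ involves at least three. Hence

$$|f|\le\sqrt{2d}\,\|f\|\quad\text{and}\quad\mathbb E[\chi fg]=0\qquad\text{for all }f,g\in V. \tag{3}$$

**Lemma 2.** *Let $G(s,t)$ be a product of at most three factors of the form $\sigma(\pm s+\mathrm{const})$ or $\sigma(\pm t+\mathrm{const})$. Let $a,b\in V$ be pointwise within $\sqrt\eta$ of constants $\alpha,\beta$. Then, for all $f\in V$,*

$$|\mathbb E[\chi f\,G(a,b)]|\lesssim\eta\,G(\alpha,\beta)\,\|f\|.$$

*Proof.* Since $|\sigma'|,|\sigma''|\le\sigma$, the first and second derivatives of $G$ are $O(G)$. By Taylor's theorem, $G(a,b)$ is an affine function of $(a,b)$ plus $O(\eta\,G(\alpha,\beta))$. The affine part lies in $V$ and contributes nothing, by (3). ∎

### A.2 Why is pre-training a round of STaR?

Given a model, let $A=\sigma(a(\mathbf x))$ be the probability that $y_1=x_1$. Let $B=\sigma(b(\mathbf x))$ be the probability of continuing after $y_1=x_1$. Both $a=x_1\langle\mathbf w_1,\mathbf x\rangle$ and $b$ belong to $V$. A *slip* is one of the following $d$ mistakes: continuing after $y_1=-x_1$, or emitting the wrong $y_l$ after a correct long prefix, for $2\le l\le d$. Slip probabilities are conditional on the prefix.

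The *ideal model* of index $n\ge-1$ never slips and has the constant logits

$$\alpha_n=\ln\frac{1+p_n}{1-p_n},\qquad\beta_n=\ln\frac{2p_n}{1-p_n}.$$

For this model, $AB=p_n$ and $A(1-B)=1-A=(1-p_n)/2$. On every input it produces $y^{\rm long}$ with probability $p_n$ and $y^{\rm short}$ with probability $(1-p_n)/2$. Its accepted law is therefore $\mathcal D(p_{n+1})$. In particular, pre-training is round $0$ of STaR, started from the ideal model of index $-1$. The definitions also give

$$\alpha_n=\alpha_{n-1}+\ln(1+p_n),\qquad\beta_n=\beta_{n-1}+\ln2,\qquad\sigma(\beta_{n-1})=p_n. \tag{4}$$

For $-1\le n\le n^\star$, call a model *$n$-calibrated* if each slip has probability at most $L^2\eta^2$ on every input, and

$$\|a-\alpha_n\|\le(n+1)L^3\eta,\qquad\|b-\beta_n\|\le(n+1)L\eta .$$

Both norms are then at most $L^4\eta$. By (3), pointwise,

$$|a-\alpha_n|,\ |b-\beta_n|\le\sqrt{2d}\,L^4\eta\le\min\{\sqrt\eta,\ \varepsilon/L^4\}. \tag{5}$$

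Moreover, the slip probabilities sum to at most $dL^2\eta^2\le\eta$.

### A.3 One round

**Proposition 1.** *Let $0\le n\le n^\star$. Training on the accepted law of an $(n-1)$-calibrated model, possibly the ideal one, returns an $n$-calibrated model with probability at least $1-\delta/L$.*

*Proof.* Let $a,b,A,B$ refer to the given model. Write $\alpha=\alpha_{n-1}$, $\beta=\beta_{n-1}$ and $q=p_n=\sigma(\beta)\in[p,2/3)$. By (5), each of $A$, $1-A$ and $1-B$ is $\asymp1$, and $B\asymp q$.

An accepted response is long, short with $y_1=x_1$, or short with $y_1=-x_1$. Given $\mathbf x$, the model produces these with respective probabilities

$$W_{\rm long}=AB\,(1-O(\eta)),\qquad W_+=A(1-B)\frac{1+\chi}2,\qquad W_-=(1-A)\frac{1-\chi}2\,(1-O(\eta)). \tag{6}$$

The accepted law is obtained on dividing by $Z=\mathbb E[W_{\rm long}+W_++W_-]\asymp1$.

**Sampling.** The accepted law gives long responses mass at least $p$. For $n=0$ the model is ideal and the mass is exactly $p$. For $n\ge1$, comparison with the ideal model through (5) shows that the mass is $(1+O(L^{-4}))p_n$, and $p_n\ge3p/2$. By Chebyshev's inequality, fewer than $T_2$ of the $T$ sequences are long with probability at most $2/T_2$.

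Extend the data to an infinite stream, so that each head receives i.i.d. examples, and apply Lemma 1(a) to each head. Outside an event of probability $2/T_2+O(\delta/L^2)\le\delta/L$, every trained logit is within $\eta$ of the corresponding logit of the exact minimizer. A shift of $\eta$ changes a slip probability by a factor of at most $e^\eta$.

By (4), it now suffices to prove that the exact minimizers have slip probabilities $O(L\eta^2)$ and logits $a^\star,b^\star$ with

$$\|a^\star-a'\|\lesssim L^2\eta,\qquad\|b^\star-b'\|\lesssim\eta,\qquad\text{where }\ a'=a+\ln(1+q),\ \ b'=b+\ln2. \tag{7}$$

**Checking a guess.** For head $1$ or $2a$, we take a guess $\mathbf u$ with logit $a'$ or $b'$, and set $f=a^\star-a'$ or $f=b^\star-b'$. The value of $\sigma'$ at the guessed logit is $\asymp\kappa$, where $\kappa=1$ for head $1$ and $\kappa=q$ for head $2a$. Keep only the responses of type $W_+$ in Lemma 1(b). Since $\mathbb E[(1+\chi)f^2]=\|f\|^2$ by (3), this gives

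$$\frac{\kappa\|f\|^2}{1+\sqrt{2d}\,\|f\|}\lesssim|\langle\nabla F(\mathbf u),\mathbf v\rangle| .$$

If $\gamma\le L^4\eta$, then $\sqrt d\,\gamma\le L^{-4}$, and rearranging shows that

$$|\langle\nabla F(\mathbf u),\mathbf v\rangle|\lesssim\kappa\gamma\|f\|\quad\Longrightarrow\quad\|f\|\lesssim\gamma. \tag{8}$$

**Position 1.** Here $\|\mathbf u\|=\|a'\|\lesssim1$ and $\|\mathbf v\|=\|f\|$. With $A'=\sigma(a')$, the guess satisfies $(1-A)A'=(1+q)A(1-A')$. Substituting (6),

$$\begin{aligned}\langle\nabla F(\mathbf u),\mathbf v\rangle&=\frac1Z\,\mathbb E\Big[f\,\big(W_-A'-(W_{\rm long}+W_+)(1-A')\big)\Big]+\eta\langle\mathbf u,\mathbf v\rangle\\&=\frac1{2Z}\,\mathbb E\Big[f\,A(1-A')\big(q-B-\chi(1+q)-\chi(1-B)\big)\Big]+O(\eta\|f\|).\end{aligned}$$

The terms containing $\chi$ are $O(\eta\|f\|)$ by Lemma 2. Also $\|q-B\|\le\|\beta-b\|\le L^2\eta$. Hence (8) gives $\|f\|\lesssim L^2\eta$.

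**Position 2a.** The logit and the squared weight norm of this head can be written as

$$\theta(x_1,y_1)+\sum_{i\ge2}(c_i+c_i'y_1)x_i,\qquad\|\mathbf w\|^2=\frac14\sum_{s,t=\pm1}\theta(s,t)^2+\sum_{i\ge2}(c_i^2+c_i'^2),$$

where $\theta$ is an arbitrary function on $\{\pm1\}^2$. We may therefore use as coordinates the logit $b_{\mathbf w}\in V$ on $y_1=x_1$, together with the two *offsets* $\theta_s=\theta(s,-s)$. In these coordinates $\|\mathbf w\|^2\le\|b_{\mathbf w}\|^2+\theta_1^2+\theta_{-1}^2$.

Suppose that $\|b_{\mathbf w}-\beta_n\|\le L^4\eta$ and that $F$ is stationary in both offsets at $\mathbf w$. On the event $\{x_1=s,\ y_1=-s\}$, the logit is within $\sqrt{2d}\,\|b_{\mathbf w}-\beta_n\|\le1$ of $\theta_s$. By (6), this event has probability $\asymp1$, and its label is always "stop". Stationarity thus gives $\sigma(\theta_s)\asymp-\eta^2\theta_s$. By (2),

$$\|\mathbf w\|\lesssim L,\quad\text{and }\mathbf w\text{ slips with probability }O(L\eta^2)\text{ on every input.} \tag{9}$$

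Let $\mathbf u$ have logit $b'$ and the offsets that minimize $F$ given $b'$. Then (9) applies to $\mathbf u$. By stationarity, we may set the offsets of $\mathbf v$ to zero when computing $\langle\nabla F(\mathbf u),\mathbf v\rangle$, which leaves a vector of norm at most $\|f\|$. By (9), the penalty and the responses with $y_1=-x_1$ contribute $O(\sqrt d\,L\eta^2\|f\|)$. This is $O(q\eta\|f\|)$, because $\sqrt d\,L\eta\le\varepsilon\le q$.

With $B'=\sigma(b')$, the guess satisfies $(1-B)B'=2B(1-B')$. The remaining responses therefore contribute

$$\frac1Z\,\mathbb E\Big[f\,\big(W_+B'-W_{\rm long}(1-B')\big)\Big]=\frac1Z\,\mathbb E\Big[f\,AB(1-B')\big(\chi+O(\eta)\big)\Big]=O(q\eta\|f\|),$$

by Lemma 2. Hence (8) gives $\|f\|\lesssim\eta$, which completes (7). Now (9) also applies to $\mathbf w^\star$ and bounds its slip probability.

**Positions 2 to $d$.** On long responses, put $\psi=y_l\phi$, so that head $l$ slips with probability $\sigma(-\langle\mathbf w,\psi\rangle)$. The coordinate of $\psi$ that comes from the feature $y_{l-1}x_l$ equals $1$. Let $\mathbf e$ be its unit vector. Every other coordinate is a nonconstant monomial in $\mathbf x$.

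The training inputs have a law $\mu$ with density proportional to

$$W_{\rm long}=p_{n-1}\big(1+O(|a-\alpha|+|b-\beta|+\eta)\big).$$

Every nonconstant monomial thus has $\mu$-mean $O(L^4\eta)$. Guess $\mathbf u=\tau\mathbf e$, where $\sigma(-\tau)=\eta^2\tau$. Then $\nabla F(\mathbf u)=\eta^2\tau(\mathbf e-\mathbb E_\mu\psi)$, and Lemma 1(b) gives $\|\mathbf v\|\lesssim\tau\sqrt d\,L^4\eta$. By (2), $|\langle\mathbf v,\psi\rangle|\lesssim dL^5\eta\le1$. So $\mathbf w^\star$ slips with probability $O(\sigma(-\tau))=O(L\eta^2)$ on every input. ∎

### A.4 End-to-end result

**Theorem 2.** *Let $d\ge4$, $0<\varepsilon\le p<1/3$ and $\delta\in(0,1)$. Run pre-training and $n^\star$ rounds of STaR with the parameters (1). With probability at least $1-\delta$, for all $\mathbf x$ and all $0\le n\le n^\star$,*

$$|\pi_{h^{(n)}}(y^{\rm long}\mid\mathbf x)-p_n|\le\varepsilon p_n,$$

*and greedy decoding from $h^{(n^\star)}$ returns $y^{\rm long}$.*

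*Proof.* Start from the ideal model of index $-1$ and apply Proposition 1 a total of $n^\star+1\le L$ times, each time conditionally on the past. With probability at least $1-\delta$, every $h^{(n)}$ is $n$-calibrated. Since $\ln\sigma$ is $1$-Lipschitz, (5) gives

$$\pi_{h^{(n)}}(y^{\rm long}\mid\mathbf x)=\sigma(a)\sigma(b)(1-O(\eta))=p_n\big(1+O(\varepsilon/L^4)\big).$$

Finally, $p_{n^\star}\ge1/2$ implies $\alpha_{n^\star},\beta_{n^\star}\ge\ln2$. Both logits of $h^{(n^\star)}$ are therefore positive on every input, and each slip has probability below $1/2$. Greedy decoding starts with $x_1$, continues, and never slips. ∎

**Remark 3.** The parameters (1) match those of Theorem 5 of Tsilivis et al. (2026). For $j\ne1$,

$$T_1=\tilde O\Big(\frac{d^7}{\delta\varepsilon^4}\Big),\qquad T_j=\tilde O\Big(\frac{d^9}{\delta\varepsilon^6}\Big),\qquad\lambda_1=\tilde\Theta\Big(\frac{d^{3/4}}{(\delta T_1)^{1/4}}\Big),\qquad\lambda_j=\tilde\Theta\Big(\frac d{(\delta T_j)^{1/3}}\Big).$$

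The additional $p$-dependent terms in their $T_{2a}$ and $\lambda_{2a}$ are inactive when $\varepsilon\le p$.

### A.5 Dimensions two and three

**The statement fails for $d=2$.** Now $V$ contains every function of $\mathbf x$. With its two offsets, head $2a$ can assign arbitrary logits to the six prefixes $(\mathbf x,y_1)$ that occur in correct responses. Fix $p$ and $\delta$, and let $\varepsilon\to0$. The regularization and the SGD error vanish. On every prefix whose mass stays bounded below, the learned probability of continuing therefore approaches its conditional probability in the data. All limits here are in probability.

Consider an input with $x_2=1$. Both correct responses begin with $x_1$, so pre-training gives $B\to p$. Greedy decoding then stops early, and at least one STaR round is needed. Pre-training also gives $A\to(1+p)/2$, since the constant logit $\alpha_0$ is the unique stationary point of the unregularized risk of head $1$. The prefix $(\mathbf x,x_1)$ thus retains constant mass in round $1$.

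The reward always accepts stopping at this prefix, so filtering cannot raise the conditional probability of continuing. Hence $\pi_{h^{(1)}}(y^{\rm long}\mid\mathbf x)\le p+o(1)$. The original statement would force this probability to converge to $p_1>p$.

**Theorem 2 holds for $d=3$ with $K=(C/p)^{n^\star+1}$**, where $C$ is a large absolute constant. The assumption $d\ge4$ was used only in Lemma 2 and in (8). Put $\Delta=\|a-\alpha\|+\|b-\beta\|$.

Since $\chi=x_2x_3$ is still orthogonal to $V$, expanding $G$ to order zero proves Lemma 2 with $\Delta$ in place of $\eta$. In deriving (8), keep the long responses instead of those of type $W_+$. As $W_{\rm long}\gtrsim p$ and $\sqrt d\,\gamma/p\le L^{-4}$, the conclusion becomes $\|f\|\lesssim\gamma/p$.

One round therefore replaces $\Delta$ by $O((\Delta+\eta)/p)$. After round $n$ we have $\Delta\le(C/p)^{n+1}\eta\le L\eta$. The models remain $n$-calibrated, and the rest of the proof is unchanged.
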